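# Adaptive Bias-Aware Inference for All but an Exponentially Small Fraction of Sign Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fixed-design regression with many controls, a bias-aware confidence interval (CI) needs a bound on the control coefficients, and uniform coverage rules out choosing that bound from the data. We leave the magnitudes of the coefficients unrestricted and instead allow coverage to fail on less than a fraction $2^{-s}$ of their sign patterns. For every design, under Gaussian errors with known variance, we construct a CI with this finite-sample guarantee. If sets of order $s$ controls are well conditioned after partialling out the regressor of interest, its length is optimal up to a constant, simultaneously for all levels of the controls' explanatory power above a noise floor. The optimal length is that of the bias-aware CI under an $\ell_1$ bound of $\sqrt s$ times the root mean squared effect of the controls. For well-conditioned Gaussian designs with $n^{1+\eta}\le k\le e^{\sqrt n}$ controls, root-$n$ length at zero coefficients is attainable exactly when $s\log k=O(\sqrt n)$. A second CI needs only independent symmetric errors. Both rest on a sparsification theorem that holds for every matrix.

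## 1 Introduction

Consider a confidence interval (CI) for $\beta$ in the regression
$$Y_i=w_i\beta+z_i'\gamma+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where the regressors are held fixed and the number $k$ of controls may exceed $n$. Once the controls span $w$, the coefficient $\beta$ is not identified without a restriction on $\gamma$. Armstrong, Kolesár and Kwon (2020), henceforth AKK, bound a seminorm of $\gamma$ by a constant $C$. They derive CIs that allow for the worst-case bias and are near-optimal in finite samples.

Two of their findings limit the approach. First, the researcher must supply $C$: a CI that is valid under a conservative bound stays long even when $\gamma=0$. Second, a fixed bound on the explanatory power of the controls does not yield shrinking CIs when the controls span $w$. An $\ell_1$ bound can, but $\|\gamma\|_1$ is not identified.

This paper asks how large the set of coefficient vectors responsible for these findings is. Fix the magnitudes $|\gamma_1|,\dots,|\gamma_k|$ at arbitrary values and consider the $2^k$ ways to assign signs. Call a CI *$s$-valid* if, whatever the magnitudes, it has nominal coverage at all but less than a fraction $2^{-s}$ of these assignments. Such a CI covers at every $s$-sparse vector. It also covers at almost all sign patterns of any dense vector, however large.

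We obtain three results, the first two for Gaussian errors with known variance $\sigma^2$.

First, we construct an $s$-valid CI for every design. It is a bias-aware CI whose bound is computed from a residual sum of squares. Let $R(C)$ denote, up to a constant, the half-length of AKK's optimal CI under $\|\gamma\|_1\le C$, with standardized controls. Over coefficients whose root mean squared effect on the outcome is at most $\tau$, every $s$-valid CI on every design has worst-case expected length at least of order
$$R(\sqrt s\,\tau).$$
If the sparse singular values of the design at order $s$ are bounded below, our CI attains this length for all $\tau\ge\sigma n^{-1/4}$ at once, without knowing $\tau$. The $\ell_1$ penalty therefore governs the problem even though no $\ell_1$ restriction has been imposed.

Second, suppose the design is drawn from a well-conditioned Gaussian distribution, with $n^{1+\eta}\le k\le e^{\sqrt n}$ and $s\log k$ at most a small multiple of $n$. Conditional on the design, the optimal length for every $\tau\ge0$ is of order
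$$\frac{\sigma}{\sqrt n}+\bigl(\tau+\sigma n^{-1/4}\bigr)\sqrt{\frac{s\log k}{n}}. \tag{2}$$
A CI can thus shrink at fixed explanatory power while excluding only a fraction $\exp\{-o(n/\log k)\}$ of sign patterns. When $s\log k=o(\sqrt n)$, at sufficiently sparse $\gamma$ our CI is asymptotically no longer than the usual double lasso interval.

Third, we give a CI that is $s$-valid under any independent symmetric errors and uses neither $C$ nor $\sigma$. On the same designs its length is at most of order $(\tau+\sigma)\sqrt{s\log k/n}$. For standard Gaussian designs with $k\ge n^{2+\eta}$, no CI that lacks knowledge of $\sigma$ does better.

The main tool is Theorem 2.1. It implies that if $|\ell'b|\le\Lambda\|Gb\|$ for all vectors $b$ with $O(s)$ nonzero entries, then the same inequality holds with $16\Lambda$ for all but a fraction $e^{-s}$ of the sign patterns of *any* vector. No condition is placed on the matrix $G$ or the vector $\ell$.

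The guarantee is weaker than uniform coverage. It does not protect against confounding in which many more than $s$ coefficients have signs systematically aligned with the design. Our numerical constants are also large. The results establish what is attainable, and we do not propose the constants for applied use.

The paper draws on several literatures. Bias-aware CIs and the limits on adapting them are due to Donoho (1994), Low (1997) and Armstrong and Kolesár (2018). Li and Müller (2021) study bounds on explanatory power. Under sparsity, CIs were developed by Belloni, Chernozhukov and Hansen (2014) and Zhang and Zhang (2014), and lower bounds by Cai and Guo (2017) and Javanmard and Montanari (2018). Results for dense coefficients, such as Bradic, Fan and Zhu (2022) and Lu (2026), obtain their guarantees from a model for the distribution of the regressors. Our coverage statements hold for each fixed design.

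In nonparametric problems, Giné and Nickl (2010), Hoffmann and Nickl (2011) and Szabó, van der Vaart and van Zanten (2015) restore adaptation by removing a negligible set of functions. We borrow that idea, measure the set by sign patterns, and optimize over all sets of a given size. Random signs are used by Candès and Plan (2009) to analyze the lasso. Estimating a loss from residuals, with a floor of order $n^{-1/4}$, goes back to Li (1989) and, in sparse regression, Nickl and van de Geer (2013). The antecedents of Theorem 2.1 are discussed after its statement.

Section 2 develops the method, and Section 3 treats unknown error distributions. Section 4 gives the efficiency bounds and rates. Section 5 compares $s$-validity with sparsity and magnitude constraints. Proofs are in the appendix.

## 2 Method

### 2.1 Setup

Write (1) as $Y=w\beta+Z\gamma+\varepsilon$, with $w\neq0$ and $Z\in\mathbb R^{n\times k}$ fixed and $n,k\ge2$. Unless stated otherwise, $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ with $\sigma>0$ known. Baseline controls that are to be left entirely unrestricted can be projected out beforehand.

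Let $M=I_n-ww'/\|w\|^2$, where $\|\cdot\|$ is the Euclidean norm. We write $Z_j$ for a column of $Z$, $Z_J$ for the columns in a set $J$, and $\|b\|_0$ for the number of nonzero entries of $b$. The vector $\xi$ is uniform on $\{-1,1\}^k$, and $\xi\circ\gamma$ is the entrywise product. Throughout, $\alpha\in(0,1/4]$ is fixed and $s\ge10$ is an integer.

The *exceptional set* of a CI $\hat\beta\pm\hat\chi$ is
$$\mathcal E=\Bigl\{\gamma\in\mathbb R^k:\ \inf_{\beta}P_{\beta,\gamma}\bigl(|\hat\beta-\beta|\le\hat\chi\bigr)<1-\alpha\Bigr\}.$$
The CI is *$s$-valid* if
$$P_\xi(\xi\circ\gamma\in\mathcal E)<2^{-s}\qquad\text{for every }\gamma\in\mathbb R^k. \tag{3}$$
This requirement does not depend on the units in which the controls are measured.

**Example 2.1 (Sparse coefficients).** If $\|\gamma\|_0\le s$, then $\xi\circ\gamma=\gamma$ with probability at least $2^{-s}$. Hence $\gamma\notin\mathcal E$, and an $s$-valid CI has uniform coverage over all $s$-sparse vectors.

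**Example 2.2 (Random coefficients).** Let $\gamma$ have any distribution that is invariant to sign changes of its coordinates. The usual ridge, Laplace, spike-and-slab and horseshoe priors qualify, with arbitrary and unequal scales. Then $\mathcal E$ has probability at most $2^{-s}$.

**Example 2.3 (Partly aligned signs).** Suppose the signs of $s/2$ given coefficients are chosen adversarially and the rest are random. Then $\mathcal E$ has probability at most $2^{-s/2}$. More generally, suppose the law of $\gamma$ has Kullback–Leibler divergence $I$ from a sign-invariant law. By the data processing inequality, $\mathcal E$ has probability at most $(I+\log2)/(s\log2)$.

### 2.2 Sparse substitutes for dense coefficients

For almost all sign patterns, a dense vector can be replaced by a sparse one that produces exactly the same bias and a comparable fit.

**Theorem 2.1.** *Let $G$ be a matrix with $k$ columns, let $\gamma\in\mathbb R^k$, and let $t\ge1$ be an integer. There is a number $\rho\ge0$, depending only on $(G,\gamma,t)$, with the following property. Take any vectors $\ell_0,\ell_1,\ldots\in\mathbb R^k$ and any family $\mathcal F$ of at most $e^t$ linear subspaces, each of dimension at most $t$. With probability at least $1-e^{-t}$ over $\xi$:*

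1. *$\operatorname{dist}(G(\xi\circ\gamma),F)\ge\rho/3$ for every $F\in\mathcal F$;*
2. *for every $i\ge0$ there is $h\in\mathbb R^k$ with*
$$\|h\|_0\le1750\,t,\qquad \ell_i'h=\ell_i'(\xi\circ\gamma),\qquad \|G(h-\xi\circ\gamma)\|\le5\cdot2^i\rho .$$

Taking $\mathcal F=\{\{0\}\}$ and $i=0$ gives $\|Gh\|\le16\|G(\xi\circ\gamma)\|$. This is the statement in the introduction.

The number $\rho$ is the Frobenius norm of $G\operatorname{diag}(\gamma)$ after its leading $O(t)$ singular values have been capped. Random signs are very unlikely to cancel this part of the signal. The leading directions can cancel, so the sparse vector is built to reproduce them exactly.

Part 1 is a small-ball bound of the kind in Latała et al. (2007). Part 2 combines Maurey's sparse approximation (Pisier, 1981) with constraint-preserving rounding in the spirit of Beck and Fiala (1981) and Bansal (2019). Rudelson and Zhou (2013) use Maurey's argument to pass from sparse vectors to vectors with small $\ell_1$ norm. Here the $\ell_1$ norm is unrestricted.

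### 2.3 Estimator and CI

For weights $a\in\mathbb R^n$, define
$$B_r(a)=\sup\bigl\{|a'Zb|:\ \|b\|_0\le r,\ \|MZb\|\le\sqrt n\bigr\}. \tag{4}$$
When $a'w=1$, this is the largest bias that $r$ controls can induce in $a'Y$ per unit of their visible effect on the outcome. If $w$ is not in the span of any $r$ controls, then $MZb=0$ and $\|b\|_0\le r$ imply $Zb=0$, so $B_r$ is a finite seminorm. Otherwise we report the whole real line.

**Algorithm 2.1.**

*Input.* Data, $\sigma$, $\alpha$, $s$, a number $\delta\in(0,\alpha/3]$, and a seminorm $\overline B\ge B_r$, where $r=1800s$. The defaults are $\delta=\alpha/3$ and $\overline B=B_r$. Put
$$s_0=\lfloor s/\log(ek)\rfloor,\qquad x=\log(5/\delta),\qquad f=\sigma^2\bigl(2\sqrt{nx}+8x+4\bigr).$$

1. Let $\hat\gamma$ minimize $Q(b)=\|M(Y-Zb)\|^2+12\sigma^2\|b\|_0\log(ek)$ over $\|b\|_0\le s_0$.
2. Set $\hat D=\bigl(Q(\hat\gamma)-(n-1)\sigma^2\bigr)_++2f$. Let $\hat\jmath$ be the smallest integer $j\ge0$ with $\hat D\le4^{j+1}f$.
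3. For $j\ge0$, set $\rho_j=2^j\sqrt{8f}$ and $C_j=16\rho_j/\sqrt n$. Let $a_j$ minimize $\sigma\|a\|+C_j\overline B(a)$ subject to $a'w=1$.
4. Set $\mathrm{cv}_0=\Phi^{-1}(1-\alpha/2+\delta)$, and $\mathrm{cv}_j=\Phi^{-1}(1-\delta/2)$ for $j\ge1$.

*Output.* The CI $\hat\beta\pm\hat\chi$ with
$$\hat\beta=a_{\hat\jmath}'(Y-Z\hat\gamma),\qquad \hat\chi=\mathrm{cv}_{\hat\jmath}\,\sigma\|a_{\hat\jmath}\|+C_{\hat\jmath}\,\overline B(a_{\hat\jmath}).$$

The length of this CI depends on $\gamma$ through the part of the signal that a few controls cannot fit. Define
$$D(\gamma)=\min_{\|b\|_0\le s_0}\Bigl\{\|MZ(\gamma-b)\|^2+12\sigma^2\|b\|_0\log(ek)\Bigr\},\qquad \tau(\gamma)^2=\frac{D(\gamma)}n+\frac{\sigma^2}{\sqrt n}.$$
Taking $b=0$ shows that $\tau(\gamma)\le\|Z\gamma\|/\sqrt n+\sigma n^{-1/4}$.

**Theorem 2.2.** *For every design, under $\mathcal N(0,\sigma^2I_n)$ errors, the CI of Algorithm 2.1 is $s$-valid. If $w$ is not in the span of any $r$ controls, then for all $(\beta,\gamma)$,*
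$$E_{\beta,\gamma}[\hat\chi]\le K_\delta\min_{a'w=1}\bigl\{\sigma\|a\|+\tau(\gamma)\overline B(a)\bigr\},$$
*where $K_\delta$ depends only on $\delta$.*

**Remark 2.1 (Relation to the $\ell_1$ CI).** Let
$$\kappa=\min\bigl\{\|MZb\|/(\sqrt n\|b\|):\ 1\le\|b\|_0\le r\bigr\}.$$
If $\kappa>0$, Hölder's inequality gives
$$B_r(a)\le\sqrt r\,\|Z'a\|_\infty/\kappa. \tag{5}$$
With the right side as $\overline B$, Step 3 is AKK's bias-variance tradeoff under the $\ell_1$ bound $\sqrt r\,C_j/\kappa$. By their Theorem 2.1, the weights come from the residuals of a lasso regression of $w$ on $Z$. The difference is that the bound is now estimated.

**Remark 2.2 (Computation).** Step 1 is a best subset problem, which disappears when $s<\log(ek)$. Exact evaluation of $B_r$ or $\kappa$ is also combinatorial, although any positive lower bound on $\kappa$ can be used in (5). We make no claim about running time.

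## 3 Non-Gaussian and heteroskedastic errors

Theorem 2.1 does not restrict the matrix, so the errors can be treated as coefficients on $n$ additional controls. Let $Z^+=(Z,\sqrt nI_n)$ and $t=\lceil s+\log(1/\alpha)\rceil$. Define $B^+$ by (4), with $Z^+$ in place of $Z$ and $1800t$ in place of $r$.

**Theorem 3.1.** *For every design and every fixed $a$ with $a'w=1$, the CI*
$$a'Y\pm16\,B^+(a)\,\|MY\|/\sqrt n \tag{6}$$
*is $s$-valid under each error distribution for which the $\varepsilon_i$ are independent and symmetric about zero. If $B^+(a)=\infty$, (6) denotes the real line.*

The errors need not have moments or a common distribution, and no Lindeberg condition is imposed. The exceptional set may depend on the error distribution. Conditioning on the magnitudes of symmetric errors is the device of Efron (1969).

## 4 Theoretical properties

We evaluate length over the explanatory power balls studied by AKK and by Li and Müller (2021),
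$$\Gamma(\tau)=\{\gamma:\|Z\gamma\|\le\tau\sqrt n\}.$$
The benchmark is
$$L_s^*(\tau)=\inf\ \sup_{\beta\in\mathbb R,\ \gamma\in\Gamma(\tau)}E_{\beta,\gamma}[\hat\chi],$$
where the infimum is over all CIs that are $s$-valid under $\mathcal N(0,\sigma^2I_n)$ errors. These CIs may be nonlinear and may be tailored to $\tau$.

### 4.1 Efficiency for a given design

Let
$$R(C)=\min_{a'w=1}\bigl\{\sigma\|a\|+C\|Z'a\|_\infty\bigr\}.$$
Up to factors depending only on $\alpha$, this is the half-length of AKK's optimal CI under $\|\gamma\|_1\le C$.

**Theorem 4.1.** *Take any design, scaled so that $\|Z_j\|^2\le n$ for all $j$. For all $\tau\ge0$,*
$$L_s^*(\tau)\ge R(\sqrt s\,\tau)/84.$$
*If $w$ lies in the span of $s$ controls, every $s$-valid CI has infinite expected length at $(\beta,\gamma)=(0,0)$.*

The $\ell_1$ norm arises as follows. A Gaussian prior with mean zero and independent coordinates of variance $\omega_j$ is sign-invariant. An $s$-valid CI must retain most of its coverage when this prior is shifted by $h$, provided $\sum_jh_j^2/\omega_j$ is at most a small multiple of $s$. The minimum of this sum subject to $\sum_j\omega_j\le\tau^2$ is $\|h\|_1^2/\tau^2$.

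Together, Theorems 2.2 and 4.1 determine for every design how small the exceptional set can be. Up to a constant factor, the threshold in $s$ for finite expected length is the smallest number of controls that span $w$. For well-conditioned designs, they also determine the length.

**Corollary 4.1.** *Suppose $\|Z_j\|^2\le n$ for all $j$ and $\kappa>0$. Run Algorithm 2.1 with $\delta=\alpha/3$ and with $\overline B$ equal to either side of (5). Simultaneously for all $\tau\ge\sigma n^{-1/4}$,*
$$\frac{R(\sqrt s\,\tau)}{84}\le L_s^*(\tau)\le\sup_{\beta,\ \gamma\in\Gamma(\tau)}E_{\beta,\gamma}[\hat\chi]\le\frac{K_\alpha}{\kappa}\,R(\sqrt s\,\tau).$$
*The same holds for all $\tau\ge0$, with a constant $K_{\alpha,\eta}$, if in addition $s\log k\le\sqrt n$, $\|w\|^2\le n/\eta$, and some $a$ with $a'w=1$ satisfies*
$$\|a\|\le\frac1{\eta\sqrt n},\qquad \|Z'a\|_\infty\le\frac1\eta\sqrt{\frac{\log k}n}.$$

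Up to the value of $\eta$, the conditions on $w$ and $a$ follow from those under which AKK derive their $\ell_1$ rate. On these designs, not knowing $\tau$ costs at most a constant multiple of $1/\kappa$.

### 4.2 Rates of convergence

We now evaluate the bounds at a randomly drawn design. Coverage and length remain conditional on the design.

**Assumption 4.1.** For a fixed $\eta\in(0,1)$, the rows $(w_i,z_i')'$ are i.i.d. $\mathcal N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[\eta,1/\eta]$. Further, $n^{1+\eta}\le k\le e^{\sqrt n}$ and $s\log k\le c_0n$, for a sufficiently small constant $c_0=c_0(\alpha,\eta)>0$.

The assumption allows $w_i$ to be correlated with all of the controls. Let $\sigma_v^2=\operatorname{var}(w_i\mid z_i)$.

**Theorem 4.2.** *Under Assumption 4.1 and Gaussian errors with known variance, the following hold with probability tending to one over the design.*

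1. *For all $\tau\ge0$, $L_s^*(\tau)$ is bounded above and below by constant multiples of (2). The constants depend only on $(\alpha,\eta)$. Algorithm 2.1 with its default inputs attains the upper bound for all $\tau$ simultaneously.*
2. *Suppose $\delta\to0$ and $\log(1/\delta)\,s\log k=o(\sqrt n)$, and take $\overline B=B_r$. Uniformly over $\beta$ and over $\gamma$ with $D(\gamma)\le\sigma^2\sqrt n$, with probability at least $1-\delta$,*
$$\hat\chi\le(1+o(1))\,\Phi^{-1}(1-\alpha/2)\,\frac{\sigma}{\sigma_v\sqrt n}.$$

Part 1 gives two thresholds for these designs. Root-$n$ expected length at $\gamma=0$ is attainable if and only if $s\log k=O(\sqrt n)$. For fixed $\tau,\sigma>0$, vanishing length over $\Gamma(\tau)$ is attainable if and only if $s\log k=o(n)$. Under uniform coverage, AKK's Theorem 4.1 shows that the length does not vanish even when $\tau$ is known.

Knowledge of $\sigma$ lets Algorithm 2.1 separate a dense signal from noise. The next result gives the cost of doing without it.

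**Theorem 4.3.** *Under Assumption 4.1, the following hold with probability tending to one over the design, for all $\tau\ge0$ and $\sigma>0$. The constants $c,K>0$ depend only on $(\alpha,\eta)$.*

1. *Let $a$ minimize $B^+(a)$ subject to $a'w=1$. If $n^{-1}\sum_iE\varepsilon_i^2\le\sigma^2$, the expected half-length of (6) is at most $K(\tau+\sigma)\sqrt{s\log k/n}$ on $\Gamma(\tau)$.*
2. *Suppose also that $\Sigma=I$ and $k\ge n^{2+\eta}$. Take any CI that is $s$-valid under homoskedastic Gaussian errors of every variance. Under $\mathcal N(0,\sigma^2I_n)$ errors, its worst-case expected half-length over $\mathbb R\times\Gamma(\tau)$ is at least $c(\tau+\sigma)\sqrt{s\log k/n}$.*

## 5 Comparison with sparsity and magnitude constraints

Double lasso CIs are justified when $\gamma$ is approximately $s$-sparse with $s\log k=o(\sqrt n)$. Their asymptotic half-length under homoskedasticity is the one in Theorem 4.2(2). With $\sigma$ known, Algorithm 2.1 covers all $s$-sparse vectors in finite samples, along with all but a fraction $2^{-s}$ of the sign patterns of every other vector. Under Assumption 4.1, it attains the double lasso length whenever $\|\gamma\|_0\le s/\log(ek)$, since then $D(\gamma)\le12\sigma^2s$.

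The last condition is stronger than $s$-sparsity by a logarithmic factor. If $\gamma$ has between $s/\log(ek)$ and $s$ large entries, our CI still covers but may be longer.

Relative to an $\ell_1$ constraint, note that $\|Z\gamma\|/\sqrt n\le\|\gamma\|_1$ for standardized controls. Theorem 2.2 and (5) then give, at every $\gamma$,
$$E_{\beta,\gamma}[\hat\chi]\le\frac{K_\alpha\sqrt s}{\kappa}\,R\bigl(\|\gamma\|_1+\sigma n^{-1/4}\bigr).$$
For fixed $s$ and $\kappa$, and above the noise floor, this matches in order the AKK interval computed by an oracle who knows $\|\gamma\|_1$. It can be much shorter. If the $k$ coefficients have equal magnitudes, the root mean square of $\|Z\gamma\|/\sqrt n$ over sign patterns is at most $\|\gamma\|_1/\sqrt k$.

The researcher still chooses $s$. Unlike $C$ or a sparsity level, $s$ makes no claim about the size or number of the coefficients. It says how unusual an alignment of signs the CI must withstand.

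## Appendix A. Proofs

### A.1 Proof of Theorem 2.1

We begin with a deterministic rounding lemma.

**Lemma A.1.** *Let $H$ have $k$ columns, each of norm at most one. Let $W\in\mathbb R^{k\times p}$ with $p\ge1$, and let $x\in\mathbb R^k$. There is $y\in\mathbb R^k$ with*
$$\|y\|_0\le3p+2,\qquad W'y=W'x,\qquad \|H(y-x)\|\le2\|x\|_1/\sqrt p.$$

*Proof.* After changing the signs of coordinates, assume $x\ge0$. We may also assume $S=\|x\|_1>0$. Consider the polytope of all $y$ such that

- $W'y=W'x$ and $\sum_jy_j=S$;
- $y_j=x_j$ when $x_j\ge S/p$, and $0\le y_j\le S/p$ otherwise.

It contains $x$. Let $y$ minimize $g(y)=\|H(y-x)\|^2-2\|y-x\|^2$ over it, and set $J=\{j:0<y_j<S/p\}$.

Suppose $|J|>2p+2$. The vectors $u$ supported on $J$ with $W'u=0$ and $\sum_ju_j=0$ form a space of dimension at least $|J|-p-1>|J|/2$. The sum of $\|Hu\|^2$ over an orthonormal basis of this space is at most $\|H_J\|_F^2\le|J|$. Hence some unit vector $u$ in it has $\|Hu\|^2<2$. The function $g$ is strictly concave in direction $u$, and small moves from $y$ in both directions $\pm u$ are feasible. This contradicts minimality, so $|J|\le2p+2$.

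At most $p$ coordinates of $y$ are as large as $S/p$, so $\|y\|_0\le3p+2$. Finally, $g(y)\le g(x)=0$ gives
$$\|H(y-x)\|^2\le2\|y-x\|_\infty\|y-x\|_1\le2(S/p)(2S).\qquad\square$$

We also use Talagrand's inequality for Rademacher sums (Ledoux and Talagrand, 1991, Theorem 4.7). If $m$ is a median of $\|H\xi\|$, then
$$P\bigl(\bigl|\|H\xi\|-m\bigr|>u\bigr)\le4\exp\bigl(-u^2/(8\|H\|_{op}^2)\bigr).$$
Integrating gives $E(\|H\xi\|-m)^2\le32\|H\|_{op}^2$. Since $E\|H\xi\|^2=\|H\|_F^2$, it follows that $|m-\|H\|_F|\le6\|H\|_{op}$. Thus, for any matrix $H$ and any $t\ge1$,
$$P\bigl(\bigl|\|H\xi\|-\|H\|_F\bigr|>12\sqrt t\,\|H\|_{op}\bigr)\le4e^{-9t/2}. \tag{7}$$

**Step 1: Definition of $\rho$.** Let $A=G\operatorname{diag}(\gamma)$, so that $G(\xi\circ\gamma)=A\xi$. Let $d_1\ge d_2\ge\cdots$ be its singular values, padded with zeros. Put $q=576t$, so that $12\sqrt t=\sqrt q/2$, and define
$$\rho^2=\sum_l\min(d_l,d_q)^2=qd_q^2+\sum_{l>q}d_l^2.$$

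If $d_q=0$, then $\rho=0$ and part 1 is trivial. The linear system $A\theta=A\xi$, $(\gamma\circ\ell_i)'\theta=(\gamma\circ\ell_i)'\xi$ has rank at most $q$, so it has a solution with $\|\theta\|_0\le q$. Then $h=\gamma\circ\theta$ proves part 2.

Assume from now on that $d_q>0$. Let $V$ have the first $q$ right singular vectors as its columns, and set $A_\perp=A(I-VV')$. Then $\|A_\perp\|_F\le\rho$ and $\|A_\perp\|_{op}\le d_q\le\rho/\sqrt q$.

Let $\Psi$ be the contraction that multiplies the $l$th left singular vector by $d_q/d_l$ for $l\le q$, and is the identity on their orthogonal complement. Then $\|\Psi A\|_F=\rho$ and $\|\Psi A\|_{op}=d_q$. For $F\in\mathcal F$, let $\Pi_F$ be the projection onto $(\Psi F)^\perp$.

For each $i$, choose $u_i$ orthogonal to the columns of $V$, either a unit vector or zero, so that $\gamma\circ\ell_i$ is in the column span of $(V,u_i)$.

**Step 2: A likely event.** Consider the inequalities
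$$\|\Pi_F\Psi A\xi\|\ge\|\Pi_F\Psi A\|_F-\rho/2\quad\text{for all }F\in\mathcal F,$$
$$\|A_\perp\xi\|\le3\rho/2,\qquad \|V'\xi\|\le3\sqrt q/2,\qquad |u_i'\xi|\le2^i\sqrt q/8\quad\text{for all }i\ge0.$$
By (7), each inequality of the first three kinds fails with probability at most $4e^{-9t/2}$. By Hoeffding's inequality, those of the last kind fail with total probability at most $\sum_i2\exp(-9\cdot4^it/2)\le3e^{-9t/2}$. All of them therefore hold except with probability
$$(4e^t+11)e^{-9t/2}\le e^{-t}.$$
We work on this event.

**Step 3: Part 1.** Since $\dim\Psi F\le t$, we have $\|\Pi_F\Psi A\|_F^2\ge\rho^2-td_q^2\ge\rho^2(1-1/576)$. Because $\Psi$ is a contraction,
$$\operatorname{dist}(A\xi,F)\ge\operatorname{dist}(\Psi A\xi,\Psi F)=\|\Pi_F\Psi A\xi\|\ge\rho/3.$$

**Step 4: Part 2.** Fix $i$. Put $W=(V,u_i)$ and $\zeta=WW'\xi$, so that $W'\zeta=W'\xi$. By Step 2,
$$\|\zeta\|\le(3/2+2^i/8)\sqrt q,\qquad \|A_\perp\zeta\|=\|A_\perp u_i\|\,|u_i'\xi|\le2^i\rho/8.$$
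Let $N$ be the positive diagonal matrix with $N_{jj}^2=\|A_\perp e_j\|^2+qd_q^2/k$. Then $\sum_jN_{jj}^2=\rho^2$, so $\|N\zeta\|_1\le\rho\|\zeta\|$.

Apply Lemma A.1 with the matrix $A_\perp N^{-1}$, the $q+1$ constraints $N^{-1}W$, and $x=N\zeta$. Set $\theta=N^{-1}y$. Then $\|\theta\|_0\le3q+5\le1750t$ and $W'\theta=W'\xi$, and
$$\|A_\perp(\theta-\zeta)\|\le2\rho\|\zeta\|/\sqrt q\le(3+2^i/4)\rho.$$
Let $h=\gamma\circ\theta$. Since $\gamma\circ\ell_i$ is in the column span of $W$, we have $\ell_i'h=\ell_i'(\xi\circ\gamma)$. Since $V'(\theta-\xi)=0$,
$$\|G(h-\xi\circ\gamma)\|=\|A_\perp(\theta-\xi)\|\le\Bigl(3+\frac{2^i}4+\frac{2^i}8+\frac32\Bigr)\rho\le5\cdot2^i\rho.\qquad\square$$

### A.2 Proof of Theorem 2.2

**Step 1: The estimated bound.** This step is a standard model selection argument (Birgé and Massart, 2001). Fix $(\beta,\gamma)$, and let $D(\gamma,b)$ denote the expression minimized in $D(\gamma)$. Then
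$$Q(b)=D(\gamma,b)+2\varepsilon'MZ(\gamma-b)+\|M\varepsilon\|^2. \tag{8}$$
By Laurent and Massart (2000, Lemma 1), a $\chi^2_d$ variable exceeds $d+2\sqrt{du}+2u$ with probability at most $e^{-u}$. It falls below $d-2\sqrt{du}$ with probability at most $e^{-u}$. Note that $d+2\sqrt{du}+2u\le2d+3u$.

Let $P_J$ be the projection onto the span of $MZ_J$ and $MZ\gamma$. Let $\mathcal A$ be the event on which
$$\bigl|\|M\varepsilon\|^2-(n-1)\sigma^2\bigr|\le\sigma^2(2\sqrt{nx}+2x)$$
and, for all $|J|\le s_0$,
$$\|P_J\varepsilon\|^2\le\sigma^2\bigl\{2(|J|+1)+3(|J|\log k+x)\bigr\}.$$
Since $\sum_Jk^{-|J|}\le e$, we have $P(\mathcal A^c)\le(2+e)e^{-x}\le\delta$.

If $b$ has support $J$, the cross term in (8) is at most $\frac12\|MZ(\gamma-b)\|^2+2\|P_J\varepsilon\|^2$ in absolute value. Hence on $\mathcal A$, for all $\|b\|_0\le s_0$,
$$\bigl|Q(b)-(n-1)\sigma^2-D(\gamma,b)\bigr|\le D(\gamma,b)/2+f.$$
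Apply this at $\hat\gamma$ and at the minimizer of $D(\gamma,\cdot)$ to obtain
$$\frac{D(\gamma)}2+f\le\frac{D(\gamma,\hat\gamma)}2+f\le\hat D\le3\Bigl(\frac{D(\gamma)}2+f\Bigr). \tag{9}$$
The outer terms differ by a factor less than four. So on $\mathcal A$ we have $\hat\jmath\in\{j_0,j_0+1\}$, for an integer $j_0\ge0$ that depends on $\gamma$ but not on $\varepsilon$. Also on $\mathcal A$,
$$\|MZ(\gamma-\hat\gamma)\|\le(2\hat D)^{1/2}\le\rho_{\hat\jmath}. \tag{10}$$

**Step 2: Coverage.** The claim is trivial when the CI is the real line. Otherwise fix $\gamma^\circ\in\mathbb R^k$, and let $\rho$ be given by Theorem 2.1 for $(MZ,\gamma^\circ,s)$. Let $j_*$ be the smallest $j\ge0$ with $\rho\le3\rho_j$, and set $\ell_i=Z'a_{j_*+i}$. Let $\mathcal F$ consist of the column spans of $MZ_J$ with $|J|=\min(s_0,k)$. There are at most $k^{s_0}\le e^s$ of them.

The conclusions of Theorem 2.1 fail for at most a fraction $e^{-s}<2^{-s}$ of sign vectors. It therefore suffices to prove coverage at $\gamma=\xi\circ\gamma^\circ$ when they hold.

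On $\mathcal A$, part 1 of that theorem and (10) give $\rho\le3\rho_{\hat\jmath}$, so $\hat\jmath\ge j_*$. Part 2 with $i=\hat\jmath-j_*$ gives a vector $h$ with $a_{\hat\jmath}'Zh=a_{\hat\jmath}'Z\gamma$ and
$$\|MZ(h-\gamma)\|\le5\cdot2^i\cdot3\rho_{j_*}=15\rho_{\hat\jmath}.$$
Thus $\|MZ(h-\hat\gamma)\|\le16\rho_{\hat\jmath}=\sqrt n\,C_{\hat\jmath}$, and $\|h-\hat\gamma\|_0\le1750s+s_0\le r$. By (4),
$$|a_{\hat\jmath}'Z(\gamma-\hat\gamma)|=|a_{\hat\jmath}'Z(h-\hat\gamma)|\le C_{\hat\jmath}\,\overline B(a_{\hat\jmath}).$$
Now $\hat\beta-\beta=a_{\hat\jmath}'\varepsilon+a_{\hat\jmath}'Z(\gamma-\hat\gamma)$. Coverage can therefore fail only on $\mathcal A^c$, or if $|a_j'\varepsilon|>\mathrm{cv}_j\sigma\|a_j\|$ for some $j\in\{j_0,j_0+1\}$. Because $\delta\le\alpha-2\delta$, the total probability is at most $\delta+(\alpha-2\delta)+\delta=\alpha$.

**Step 3: Length.** Let $L(C)=\min_{a'w=1}\{\sigma\|a\|+C\overline B(a)\}$. This function is concave and nondecreasing, and $L(KC)\le KL(C)$ for $K\ge1$. Since $1\le\mathrm{cv}_j\le\mathrm{cv}_1$, we have $\hat\chi\le\mathrm{cv}_1L(C_{\hat\jmath})$.

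By construction $4^{\hat\jmath}f\le\hat D$, so $C_{\hat\jmath}^2\le2048\hat D/n$. Evaluating (8) at the minimizer of $D(\gamma,\cdot)$ gives
$$E\hat D\le D(\gamma)+2\sigma\sqrt{D(\gamma)}+\sigma^2\sqrt{2n}+2f\le K_\delta\,n\,\tau(\gamma)^2.$$
Jensen's inequality completes the proof. $\square$

### A.3 Proof of Theorem 3.1

Fix $\gamma^\circ$, and let $\gamma=\xi\circ\gamma^\circ$ with $\xi$ independent of $\varepsilon$. Put $\gamma^+=(\gamma',\varepsilon'/\sqrt n)'$. Then $MY=MZ^+\gamma^+$ and $a'Y-\beta=a'Z^+\gamma^+$. Given the $|\varepsilon_i|$, the vector $\gamma^+$ has fixed magnitudes and independent uniform signs.

Apply Theorem 2.1 with $G=MZ^+$, $\mathcal F=\{\{0\}\}$ and $\ell_i=(Z^+)'a$ for all $i$. With probability at least $1-e^{-t}$ there is a $1750t$-sparse vector $h$ such that $a'Z^+h=a'Y-\beta$ and $\|MZ^+h\|\le16\|MY\|$. In that case (6) covers.

The noncoverage event does not depend on $\beta$, and its probability over $(\xi,\varepsilon)$ is at most $e^{-t}\le\alpha e^{-s}$. By Markov's inequality, its probability given $\xi$ exceeds $\alpha$ for at most a fraction $e^{-s}<2^{-s}$ of sign vectors. $\square$

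### A.4 Proofs of Theorem 4.1 and Corollary 4.1

**Lemma A.2.** *Let a CI be $s$-valid under $\mathcal N(0,\sigma^2I_n)$ errors. Let $(\beta,\gamma)$ be random and independent of $\varepsilon$, with $\gamma\sim\mathcal N(h,\Omega)$ and $\Omega=\operatorname{diag}(\omega_j)$. If $\sum_jh_j^2/\omega_j\le s/4$, with $0/0=0$, the CI covers $\beta$ with probability at least $1-\alpha-0.11$. If $h=0$, the probability is at least $1-\alpha-0.001$.*

*Proof.* For each $\beta$ the coverage probability is continuous in $\gamma$, so $\mathcal E$ is open. The law $\pi_0=\mathcal N(0,\Omega)$ is sign-invariant, so $\pi_0(\mathcal E)\le2^{-s}\le0.001$. The density of $\pi_1=\mathcal N(h,\Omega)$ with respect to $\pi_0$ has second moment $\exp(\sum_jh_j^2/\omega_j)$. By the Cauchy–Schwarz inequality and $s\ge10$,
$$\pi_1(\mathcal E)\le(2^{-s}e^{s/4})^{1/2}\le0.11.$$
Outside $\mathcal E$, coverage is at least $1-\alpha$ for every $\beta$. $\square$

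**Proof of Theorem 4.1.** The function $\sigma\|a\|+C\|Z'a\|_\infty$ is the support function of the convex body $\{u-Zh:\|u\|\le\sigma,\ \|h\|_1\le C\}$. Norm duality gives
$$R(C)=\max\bigl\{b:\ \|wb+Zh\|\le\sigma\text{ for some }\|h\|_1\le C\bigr\}. \tag{11}$$
Take a solution at $C=\sqrt s\,\tau$ and divide it by seven. The resulting pair $(b,h)$ satisfies
$$b=R(\sqrt s\,\tau)/7,\qquad \|wb+Zh\|\le\sigma/7,\qquad \|h\|_1\le\sqrt s\,\tau/7.$$
Set $\omega_j=\tau^2|h_j|/(10\|h\|_1)$, or $\Omega=0$ if $h=0$. Then $\sum_jh_j^2/\omega_j\le10s/49\le s/4$.

Under $P_0$, let $\beta=0$ and $\gamma\sim\mathcal N(0,\Omega)$. Under $P_1$, let $\beta=b$ and $\gamma\sim\mathcal N(h,\Omega)$. The two laws of $Y$ are Gaussian with common covariance $\sigma^2I+Z\Omega Z'$, and their means are at most $\sigma/7$ apart. Their total variation distance is therefore below $0.1$.

Also $E_0\|Z\gamma\|^2\le n\tau^2/10$, so $P_0(\gamma\notin\Gamma(\tau))\le0.1$. By Lemma A.2, the $P_0$-probability that $\gamma\in\Gamma(\tau)$ and the CI contains both $0$ and $b$ is at least
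$$1-2\alpha-0.001-0.11-0.1-0.1\ge1/6.$$
On this event $\hat\chi\ge b/2$. The worst-case expected half-length over $\Gamma(\tau)$ is thus at least $b/12$.

For the second claim, let $w=Zh$ with $\|h\|_0\le s$. Every parameter $(b,-bh)$ gives $Y\sim\mathcal N(0,\sigma^2I)$, and none is exceptional by Example 2.1. Under this law, each real number $b$ belongs to the CI with probability at least $1-\alpha$. Integrating over $b$ gives infinite expected length. $\square$

**Proof of Corollary 4.1.** The scaling implies $\kappa\le1$. By Theorem 2.2 and (5), the expected half-length on $\Gamma(\tau)$ is at most $(K_\alpha/\kappa)R(\sqrt s\,\tau+\sqrt s\,\sigma n^{-1/4})$. The function $R$ is nonnegative, nondecreasing and concave, hence subadditive. This proves the first claim. Under the additional conditions,
$$R(\sqrt s\,\sigma n^{-1/4})\le\frac{2\sigma}{\eta\sqrt n}\le2\eta^{-3/2}\frac{\sigma}{\|w\|}=2\eta^{-3/2}R(0),$$
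and subadditivity gives the second. $\square$

### A.5 Proofs of Theorems 4.2 and 4.3

In this section, $c$ and $K$ are positive constants that depend only on $(\alpha,\eta)$ and may change from line to line. Let $X=(w,Z)$ and $r^+=1800\lceil s+\log(1/\alpha)\rceil$.

**Lemma A.3.** *Under Assumption 4.1, the following hold with probability tending to one.*

1. *$c\sqrt n\le\|w\|\le K\sqrt n$ and $\max_j\|Z_j\|\le K\sqrt n$. Moreover, $\|MZ^+b\|\ge c\sqrt n\|b\|$ whenever $\|b\|_0\le r^+$.*
2. *Some $a^\circ$ with $(a^\circ)'w=1$ satisfies $\|a^\circ\|=(1+o(1))/(\sigma_v\sqrt n)$ and $B_r(a^\circ)\le B^+(a^\circ)\le K\sqrt{s\log k/n}$.*
3. *There are $h^\circ\in\mathbb R^k$ and $b^\circ\ge c\sqrt{n\log k}$ such that*
$$wb^\circ+Zh^\circ=0,\qquad \|h^\circ\|_1\le n,\qquad \|Z\operatorname{diag}(|h^\circ_j|)Z'\|_F\le Kn^{3/2}.$$

*Proof of 1.* For $p\le m$, the singular values of an $m\times p$ standard Gaussian matrix lie in $\sqrt m\pm(\sqrt p+u)$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $u=\sqrt n/4$. Apply this bound to each whitened submatrix of $X$ obtained by keeping $r^++1$ columns and deleting a set $I$ of at most $r^+$ rows. If $c_0$ is small, there are at most $e^{n/64}$ such submatrices. Hence, for all such $I$ and all $\|\theta\|_0\le r^++1$,
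$$c\sqrt n\|\theta\|\le\|(X\theta)_{I^c}\|\le\|X\theta\|\le K\sqrt n\|\theta\|.$$
This gives the bounds on $w$ and $Z_j$.

Now split an $r^+$-sparse $b$ as $(b_1,b_2)$, following the two blocks of $Z^+$. Then $MZ^+b=X\theta+\sqrt n\,b_2$, where $\theta$ consists of some coefficient on $w$ followed by $b_1$. Deleting the rows in the support of $b_2$ gives $\|MZ^+b\|\ge c\sqrt n\|\theta\|$. It follows that $\sqrt n\|b_2\|\le\|MZ^+b\|+\|X\theta\|\le K\|MZ^+b\|$.

*Proof of 2.* Let $v$ be the vector of residuals from the population regression of $w_i$ on $z_i$, and put $a^\circ=v/(v'w)$. The vector $v$ is $\mathcal N(0,\sigma_v^2I_n)$ and independent of $Z$, with $\sigma_v^2\in[\eta,1/\eta]$. Both $\|v\|^2/n$ and $v'w/n$ equal $\sigma_v^2+o_P(1)$. Gaussian tail bounds give $\|Z'v\|_\infty\le K\sqrt{n\log k}$ and $\|v\|_\infty\le K\sqrt{\log k}$. Thus $\|(Z^+)'a^\circ\|_\infty\le K\sqrt{\log k/n}$. Part 1 and the argument for (5) give the bound on $B^+(a^\circ)$.

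*Proof of 3.* We use the usual net argument for Gaussian images of convex bodies; compare Gluskin (1989). Let $T=\{h:\|h\|_\infty\le1,\ \|h\|_1\le n\}$ and $\nu(u)=\max_{h\in T}u'Zh$. The seminorm $\nu(u)$ is the sum of the $n$ largest absolute entries of $Z'u$.

For a unit vector $u$, $Z'u$ is Gaussian with a covariance that does not depend on $u$ and lies between $\eta I$ and $I/\eta$. Jensen's inequality and a partition of the coordinates into $n$ blocks give, for independent standard normal $g_j$,
$$\mu:=E\nu(u)\ge\sqrt\eta\,n\,E\max_{j\le\lfloor k/n\rfloor}|g_j|\ge cn\sqrt{\log k}.$$
By Gaussian concentration,
$$P(|\nu(u)-\mu|>\mu/4)\le2\exp\bigl(-\eta\mu^2/(32n)\bigr)\le2e^{-cn\log k}.$$
With probability tending to one, $|\nu-\mu|\le\mu/4$ on a $1/4$-net of the sphere with at most $9^n$ points. Then $\nu\le5\mu/3$ on the sphere, and consequently $\nu\ge3\mu/4-5\mu/12=\mu/3$ there. So $ZT$ contains the ball of radius $\mu/3$. With $b^\circ=\mu/(3\|w\|)$, there is $h^\circ\in T$ such that $Zh^\circ=-wb^\circ$.

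The vector $(|h_j^\circ|)$ is a convex combination of indicators of sets of size at most $n$. It therefore suffices to bound $\|Z_JZ_J'\|_F$ over all $|J|=n$. This quantity is the squared Schatten 4-norm of $Z_J$. For an $n\times n$ standard Gaussian matrix, that norm is a 1-Lipschitz function of the entries with mean at most $2n^{3/4}$. Gaussian concentration and a union bound over at most $k^n$ sets give
$$\max_{|J|=n}\|Z_JZ_J'\|_F\le\eta^{-1}\bigl(2n^{3/4}+2\sqrt{n\log k}\bigr)^2\le Kn^{3/2},$$
since $\log k\le\sqrt n$. $\square$

**Proof of Theorem 4.2.** We work on the event of Lemma A.3. The upper bound in part 1 follows by inserting $a^\circ$ in Theorem 2.2.

For the lower bound, the pairs $(\sigma/\|w\|,0)$ and $(C/n)(b^\circ,h^\circ)$ are feasible in (11). Hence $R(C)\ge c(\sigma+C\sqrt{\log k})/\sqrt n$. Rescaling $Z$ by a constant does not change $L_s^*$, so Theorem 4.1 gives
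$$L_s^*(\tau)\ge c\bigl(\sigma+\tau\sqrt{s\log k}\bigr)/\sqrt n. \tag{12}$$

It remains to obtain the term $\sigma n^{-3/4}\sqrt{s\log k}$. With $K$ as in Lemma A.3(3), let
$$\omega=\frac{\sigma^2}{5Kn^{3/2}},\qquad \lambda=\sqrt{\frac{s\omega}{4n}},\qquad \Omega=\omega\operatorname{diag}(|h_j^\circ|).$$
Under $P_1$, let $\beta=\lambda b^\circ$ and $\gamma\sim\mathcal N(\lambda h^\circ,\Omega)$. Lemma A.2 applies because $\lambda^2\|h^\circ\|_1/\omega\le s/4$. Under $P_0$, let $(\beta,\gamma)=(0,0)$.

The two laws of $Y$ are $\mathcal N(0,\sigma^2I+Z\Omega Z')$ and $\mathcal N(0,\sigma^2I)$. The Kullback–Leibler divergence of the first from the second is at most $\|Z\Omega Z'\|_F^2/(4\sigma^4)\le1/100$. By Pinsker's inequality their total variation distance is below $0.1$. Under $P_0$, the CI thus contains both $0$ and $\lambda b^\circ$ with probability at least $1-2\alpha-0.21\ge1/4$. Since $\lambda b^\circ\ge c\sigma n^{-3/4}\sqrt{s\log k}$, part 1 follows.

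For part 2, $D(\gamma)\le\sigma^2\sqrt n$ implies $3D(\gamma)/2\le f$. By (9), on $\mathcal A$ we have $\hat D\le4f$ and hence $\hat\jmath=0$. Then
$$\hat\chi\le\mathrm{cv}_0\bigl\{\sigma\|a^\circ\|+C_0B_r(a^\circ)\bigr\}.$$
Here $\mathrm{cv}_0\to\Phi^{-1}(1-\alpha/2)$ and $C_0^2\le K\sigma^2\log(1/\delta)/\sqrt n$. The assumed rate gives $C_0B_r(a^\circ)=o(\sigma/\sqrt n)$, and Lemma A.3(2) completes the proof. $\square$

**Proof of Theorem 4.3.** On the event of Lemma A.3, $B^+$ is finite and $B^+(a)\ge\sqrt n\|a\|_\infty$, so a minimizer exists. Part 1 follows from Lemma A.3(2) and $E\|MY\|/\sqrt n\le\tau+\sigma$.

In part 2, the term involving $\tau$ follows from (12). For the term involving $\sigma$, let $g_j=Z_j'w/\|w\|$. Given $w$, the $g_j$ are independent standard normal variables and are independent of the vectors $MZ_j\sim\mathcal N(0,M)$.

Let $J$ index the $m=\lceil n^{2+\eta/2}\rceil$ largest $g_j$, and let $\Pi$ be the projection onto the kernel of $MZ_J$. Since $\log(k/m)\ge c\log k$, we have $\min_{j\in J}g_j\ge c\sqrt{\log k}$ with probability tending to one. By independence and rotation invariance,
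$$E\bigl\|m^{-1}MZ_JZ_J'M-M\bigr\|_F^2=\frac{n(n-1)}m\to0,\qquad E\frac{\|(I-\Pi)g_J\|^2}{\|g_J\|^2}=\frac{n-1}m\to0.$$
We may therefore work with designs for which the first norm is $o(1)$ and $\|\Pi g_J\|\ge c\sqrt{m\log k}$.

Put $\omega=\sigma^2/(2m)$ and $h=-\sqrt{s\omega/4}\,\Pi g_J/\|\Pi g_J\|$. Under $P_1$, let the errors be $\mathcal N(0,\sigma^2I/2)$, let $\gamma_J\sim\mathcal N(h,\omega I)$, and let the other coefficients be zero. Set
$$\beta=-\frac{w'Z\gamma}{\|w\|^2}+\zeta,\qquad \zeta\sim\mathcal N\Bigl(0,\frac{\sigma^2}{2\|w\|^2}\Bigr),$$
with $\zeta$, $\gamma$ and $\varepsilon$ independent. Then $Y=w\zeta+MZ\gamma+\varepsilon$ is Gaussian with mean zero and covariance
$$\sigma^2I+\tfrac12\sigma^2\bigl(m^{-1}MZ_JZ_J'M-M\bigr).$$
Its total variation distance from $P_0=\mathcal N(0,\sigma^2I)$ is $o(1)$, uniformly in $\sigma$.

Under $P_1$, $\beta$ is Gaussian with mean
$$b=\sqrt{s\omega/4}\,\|\Pi g_J\|/\|w\|\ge c\sigma\sqrt{s\log k/n}.$$
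Whatever its variance, its density on $[-b/20,b/20]$ is at most $1/(0.95\,b\sqrt{2\pi e})$. Hence $P_1(|\beta|\le b/20)\le0.03$.

By Lemma A.2, applied at error variance $\sigma^2/2$, the CI contains a point outside $[-b/20,b/20]$ with $P_1$-probability at least $1-\alpha-0.14$. The law $P_0$ arises from $(\beta,\gamma)=(0,0)$ with error variance $\sigma^2$, so the CI contains $0$ with $P_0$-probability at least $1-\alpha$. Under $P_0$, its length is therefore at least $b/20$ with probability at least $1-2\alpha-0.14-o(1)\ge1/3$. $\square$
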